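# On the best order of convergence of primal log-barrier methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a method for nonlinear programming *primal* if it is deterministic and obtains second derivatives only through the Hessian of the log-barrier function. It may use all function values and gradients, and unlimited memory. S. Wright showed that one such method, the Newton/log-barrier method, converges superlinearly in the number of evaluations when the objective is linear. We determine how far this rate can be improved, counting every point of evaluation. Under the standard smoothness and regularity assumptions, we give a primal method that attains Q-order $(1+\sqrt{13})/3\approx1.535$ when started near the central path with a small barrier parameter. This constant is best possible. For each larger number there is a dimension in which every primal method fails to exceed that Q-order on some regular convex problem with linear objective and $C^3$ constraints. The same construction bounds the worst-case R-order by the golden ratio. No primal method can therefore guarantee the nearly quadratic rate of primal-dual methods in all dimensions.

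## 1. Introduction

This paper concerns the local speed of barrier methods for

$$\min f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous second derivatives. The log-barrier function and its multiplier estimates are

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x),\qquad \lambda_i(x,\mu)=\frac{\mu}{c_i(x)}. \tag{2}$$

With $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$, we have

$$P_{xx}(x;\mu)=\mathcal L_{xx}(x,\lambda(x,\mu))+\sum_{i=1}^m\frac{\mu}{c_i(x)^2}\nabla c_i(x)\nabla c_i(x)^T. \tag{3}$$

Thus the barrier Hessian contains the Lagrangian Hessian, but for multipliers dictated by $x$. A primal-dual method chooses these multipliers freely. We measure what this freedom is worth.

An *evaluation* at $x$ returns $f(x)$, $\nabla f(x)$, and every $c_i(x)$ and $\nabla c_i(x)$. If $c(x)>0$, it also returns $P_{xx}(x;\mu)$ for all $\mu>0$. A *primal method* is any deterministic rule that chooses $x_{k+1}$ from the evaluations at $x_0,\dots,x_k$. Every evaluated point belongs to the sequence, including the trial points of a line search. Infeasible points are allowed.

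S. Wright [16] proved that, for linear $f$, two Newton steps for $P$ suffice to reduce $\mu$ to $\mu^{\tilde\sigma}$ for any $\tilde\sigma\in(1,4/3)$. This gives an R-order approaching $(4/3)^{1/2}\approx1.155$ per evaluation. The constants that govern the whole class turn out to be

$$\sigma=\frac{1+\sqrt{13}}3=1.53518\ldots,\qquad \phi=\frac{1+\sqrt5}2=1.61803\ldots \tag{4}$$

Note that $3\sigma^2=2\sigma+4$.

In Sect. 4, we give a primal method with strictly feasible iterates and local Q-order $\sigma$ (Theorem 1). It does not need a linear objective.

In Sect. 5, we construct a convex problem that resists a given primal method. In Sect. 6, we use it to show that no primal method can guarantee, in all dimensions, an R-order above $\phi$ (Theorem 2) or a Q-order above $\sigma$ (Theorem 3). Section 2 reviews earlier work, and Sect. 3 lists the assumptions.

Norms are Euclidean unless marked otherwise, and $e$ is the vector of ones. The symbols $O$, $o$, $\Omega$, $\Theta$ have their usual meanings. For $x_k\to x^*$, the Q-order and the R-order are, respectively,

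$$\liminf_{k\to\infty}\frac{\log\|x_{k+1}-x^*\|}{\log\|x_k-x^*\|},\qquad \liminf_{k\to\infty}\big|\log\|x_k-x^*\|\big|^{1/k}.$$

## 2. Motivation

The class just defined contains the Newton/log-barrier method of Fiacco and McCormick [6] with any line search or trust region, together with its quasi-Newton and polynomial extrapolation variants. It also contains the accelerated schemes of Benchakroun, Dussault, and Mansouri [2] and of Conn, Gould, and Toint [4], whose special steps use the multipliers (2).

Dussault and Elafia [5] optimized the scheme in which one extrapolation is followed by several Newton corrections. They obtained the average order $(8/5)^{1/3}\approx1.170$. For linear programming, Tsuchiya and Monteiro [14] made primal affine scaling two-step superlinear, and Saigal [13] made it three-step quadratic. Nesterov and Tunçel [11] proved superlinear convergence of a barrier method for certain conic problems. These are results about particular schemes, and they do not limit what another use of the same information could achieve.

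Primal-dual methods are much faster. Gould, Orban, Sartenaer, and Toint [8] obtain orders arbitrarily close to 2 with one Newton step per barrier parameter. Heeman and Forsgren [9] go further by using higher derivatives. A message of [16] is that superlinear convergence does not require primal-dual steps, so it is natural to ask whether the remaining gap can also be closed. We show that it cannot.

Bounds on the order of all methods using given information go back to Brent, Winograd, and Wolfe [3] and Woźniakowski [15]. From Nemirovski and Yudin [10] we take the idea of building the problem while the method runs, moving its solution in directions not yet explored. Arjevani, Shamir, and Shiff [1] use this idea for second-order methods. In these works the derivatives at a queried point are supplied in full. The additional idea here is to disturb the constraint values slightly. This spoils the weights in (3), and the spoiled weights then conceal curvature at the queried point itself. We know of no earlier bound below 2 for the whole class of primal methods.

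A heuristic calculation explains the value of $\sigma$. An estimate of $x^*$ made at distance $\mu_j$ has error about $\mu_j^2$. The step to $x_k$ therefore has a component of size $\mu_{k-2}^2$ in an unexplored direction. It changes the constraint values unpredictably by $\mu_{k-2}^4$, and the multipliers (2) by $\mu_{k-2}^4/\mu_k$. The resulting Hessian error acts on the next unexplored component, of size $\mu_{k-1}^2$. To keep the effect below $\mu_k^2$ we need $\mu_{k-2}^4\mu_{k-1}^2\le\mu_k^3$, which leads to $3\sigma^2=2\sigma+4$. The main difficulty in proving optimality is that a method may leave the central path on purpose, in order to correct the previous Hessian.

## 3. Assumptions

We use the assumptions of [16]. The pair $(x^*,\lambda^*)$ satisfies the first-order optimality conditions for (1), and the active constraints are the first $q\ge1$. Write

$$\hat c=(c_1,\dots,c_q)^T,\qquad \hat A=[\nabla c_1\mid\cdots\mid\nabla c_q].$$

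We call the problem *regular* if

- $\hat A(x^*)$ has rank $q$;
- $\lambda_i^*>0$ for $i\le q$;
- $\mathcal L_{xx}(x^*,\lambda^*)$ is positive definite on the null space of $\hat A(x^*)^T$.

For a regular problem, the matrix

$$\begin{bmatrix}\mathcal L_{xx}(x^*,\lambda^*)&-\hat A(x^*)\\ \hat A(x^*)^T&0\end{bmatrix} \tag{5}$$

is nonsingular. For small $\mu$, the function $P(\cdot;\mu)$ has a local minimizer $x(\mu)=x^*+O(\mu)$ with $\lambda(x(\mu),\mu)=\lambda^*+O(\mu)$; see [6]. These minimizers form the central path.

## 4. Convergence with order σ of a primal method with secant corrections

The method uses secant information to predict the constraint values at the next iterate. For $k\ge1$, put $s=x_k-x_{k-1}$ and $g_i=\nabla c_i(x_k)-\nabla c_i(x_{k-1})$, and define

$$Q_i=\frac{g_is^T+sg_i^T}{\|s\|^2}-\frac{g_i^Ts}{\|s\|^4}ss^T. \tag{6}$$

This is Powell's symmetric update [12] of the zero matrix. It satisfies $Q_is=g_i$ and $Q_i=O(1)$. For $k=0$ we set $Q_i=0$.

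Each iteration shortens a sequential quadratic programming step and then applies a second-order correction (see Fletcher [7]). The active set is taken to be $\{i:c_i(x_0)\le\sqrt{\mu_0}\}$, which equals $\{1,\dots,q\}$ under the hypotheses of Theorem 1.

**Algorithm PS**

Given $\mu_0>0$ and a strictly feasible $x_0$, set $\mu_1=\mu_0/2$ and $\mu_{k+1}=\mu_k^\sigma\log(1/\mu_k)$ for $k\ge1$.

**for** $k=0,1,2,\dots$

1. Evaluate at $x_k$. Set $\lambda=\lambda(x_k,\mu_k)$ and $\nu=(\hat A^T\hat A)^{-1}\hat A^T\nabla f$.
2. Using (3), form $W=\mathcal L_{xx}(x_k,\lambda)-\sum_{i\le q}(\nu_i-\lambda_i)Q_i$.
3. Solve $Wp-\hat A\pi=-\nabla f$, $\ \hat A^Tp=-\hat c$. Set $\bar p=(1-\mu_{k+1}/\mu_k)p$.
4. Set $r_i=\mu_{k+1}/\pi_i-c_i-\nabla c_i^T\bar p-\frac12\bar p^TQ_i\bar p$ for $i\le q$.
5. Set $x_{k+1}=x_k+\bar p+\hat A(\hat A^T\hat A)^{-1}r$.

**end (for)**

**Theorem 1.** *Suppose that (1) is regular, and let $\kappa>0$. There is $\bar\mu>0$ such that if $\mu_0\le\bar\mu$ and the strictly feasible point $x_0$ satisfies*

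$$\|x_0-x^*\|+\|\lambda(x_0,\mu_0)-\lambda^*\|\le\kappa\mu_0, \tag{7}$$

*then the iterates of Algorithm PS are well defined and strictly feasible, and $\|x_k-x^*\|=\Theta(\mu_k)$. In particular, they converge with Q-order $\sigma$.*

*Proof.* Let $a=2/\sigma$. Then $1<a<4/3<\sigma$ and $\sigma(3-a)=2a$. We show by induction that for $k\ge1$,

$$\|x_k-x^*\|\le(\kappa+1)\mu_k, \tag{8a}$$

$$\|\lambda(x_k,\mu_k)-\lambda^*\|\le\mu_k^{2-a}, \tag{8b}$$

$$\operatorname{dist}\big(x^*-x_k,\ \operatorname{span}\{x_k-x_{k-1}\}\big)\le\mu_k^a. \tag{8c}$$

The constants below do not depend on $k$ or $\mu_0$.

Suppose that (8) holds up to some $k\ge1$. Write $x=x_k$, $\mu=\mu_k$, $\mu_+=\mu_{k+1}$, $\theta=\mu_+/\mu$, and $d=x^*-x$. By (7) and (8b), $c_1(x_k)<c_1(x_{k-1})$, so $s\ne0$. Also $\|s\|=O(\mu_{k-1})=O(\mu^{a/2})$.

The symmetric matrices $N_i=\nabla^2c_i(x)-Q_i$ are bounded, and $N_is=O(\|s\|^2)$. Suppose that $v=v_1+v_2$, where $v_1=O(\mu)$ is parallel to $s$ and $v_2=O(\mu^a)$. Then $N_iv_1=O(\mu^{1+a/2})$, and since $a<4/3$,

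$$N_iv=O(\mu^a),\qquad v^TN_iv=O(\mu^{2+a/2}+\mu^{2a})=O(\mu^{2a}). \tag{9}$$

By (8c), these estimates apply to $v=d$.

Since $\nu_i=\lambda_i^*+O(\mu)$ for $i\le q$ and $\lambda_i=O(\mu)$ for $i>q$, we have

$$W-\mathcal L_{xx}(x,\lambda^*)=\sum_{i\le q}(\nu_i-\lambda_i)N_i+O(\mu).$$

By (8b) and (9), this matrix is $O(\mu^{2-a})$, and its product with $d$ is $O(\mu^2)$. Hence the coefficient matrix in Step 3 is close to (5). By Taylor's theorem, $(d,\lambda_1^*,\dots,\lambda_q^*)$ satisfies that system with residual $O(\mu^2)$. Therefore

$$p=d+O(\mu^2),\qquad \pi_i=\lambda_i^*+O(\mu^2). \tag{10}$$

For $i\le q$ we have $c_i+\nabla c_i^T\bar p=\theta c_i=\mu_+/\lambda_i$. Thus $r=O(\mu_+\mu^{2-a}+\mu^2)=O(\mu^2)$, and the new step is

$$s_+=x_{k+1}-x=(1-\theta)d+O(\mu^2). \tag{11}$$

So (9) also applies to $v=s_+$. Steps 4 and 5 give

$$c_i+\nabla c_i^Ts_++\tfrac12s_+^TQ_is_+=\mu_+/\pi_i+O(\mu^3),$$

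and it follows that

$$c_i(x_{k+1})=\mu_+/\pi_i+O(\mu^{2a}),\qquad i\le q. \tag{12}$$

The choice of $\mu_+$ ensures that $\mu^2=o(\mu_+^a)$ and $\mu^{2a}=o(\mu_+^{3-a})$. Hence (10) and (12) give strict feasibility and (8b) at $k+1$; the inactive multipliers are $O(\mu_+)$. From (11),

$$x^*-x_{k+1}=\theta d+O(\mu^2)=\frac{\theta}{1-\theta}s_++O(\mu^2).$$

This gives (8c). It also shows that $\|x_k-x^*\|/\mu_k$ increases by at most $O(\mu_k^{2-\sigma})$ at step $k$. These increases sum to less than 1 when $\bar\mu$ is small, which gives (8a).

It remains to treat $k=0$. Here (7) gives $W=\mathcal L_{xx}(x_0,\lambda^*)+O(\mu_0)$, so (10) holds and $r=O(\mu_0^2)$. Thus (11) holds, and so does (12) with remainder $O(\mu_0^2)$. Since $\mu_1=\mu_0/2$, the left sides of (8b) and (8c) at $k=1$ are $O(\mu_1)$ and $O(\mu_1^2)$, and (8a) follows as before. This starts the induction.

Finally, $\|x_k-x^*\|=\Omega(c_1(x_k))=\Omega(\mu_k)$ by (8b). ∎

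## 5. Construction of a problem that resists a given primal method

Fix an integer $L\ge3$, and set

$$m=L^2+(L+1)2^{L(L+3)},\qquad n=m+L+1.$$

In this section, the constants in $O$, $\Omega$, and $\Theta$ depend only on $L$. Writing $x^{(i)}$ for the components of $x$, we start from

$$f(x)=\sum_{i=1}^mx^{(i)},\qquad \bar c_i(x)=x^{(i)}-\tfrac12\|x\|^2,\quad i=1,\dots,m. \tag{13}$$

Let $|\psi|_3$ be the supremum over $\mathbb R^n$ of the norms of the derivatives of $\psi$ of orders $0$ to $3$. Let $\mathcal C_\eta$ be the set of functions $\bar c+\psi$ with $\psi\in C^3$ and $|\psi|_3\le\eta$.

**Lemma 1.** *For small $\eta>0$, each $c\in\mathcal C_\eta$ defines a regular convex problem. Its solution $\xi$ is unique, all constraints are active, and its multiplier satisfies $\lambda\ge e/2$. If $c+\psi\in\mathcal C_\eta$ has solution and multiplier $(\xi',\lambda')$, then*

$$\|(\xi',\lambda')-(\xi,\lambda)\|=O\Big(\|\psi(\xi)\|+\Big\|\sum_i\lambda_i\nabla\psi_i(\xi)\Big\|\Big).$$

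*Suppose also that $\psi(\xi)=0$ and $\sum_i\lambda_i\nabla\psi_i(\xi)=\alpha d$, where $\alpha>0$ and $d$ is a unit vector whose first $m$ components vanish. Then $d^T(\xi'-\xi)\ge\alpha/(2m)$.*

*Proof.* For $\bar c$, the system $\mathcal L_x=0$, $c=0$ has the root $(0,e)$. Its Jacobian $M_0$ there is (5), with $\mathcal L_{xx}=mI$ and $\hat A^T=[I\ \ 0]$. By the implicit function theorem, each $c\in\mathcal C_\eta$ gives a root within $O(\eta)$ of $(0,e)$. For small $\eta$ the $c_i$ are strongly concave, and the first assertions follow.

Integrating the Jacobian of the system for $c+\psi$ between the two roots gives

$$\begin{bmatrix}\xi'-\xi\\ \lambda'-\lambda\end{bmatrix}=M^{-1}\begin{bmatrix}\sum_i\lambda_i\nabla\psi_i(\xi)\\-\psi(\xi)\end{bmatrix},\qquad M=M_0+O(\eta).$$

Take $\eta$ so small that $\|M^{-1}-M_0^{-1}\|\le1/(2m)$, and note that $M_0^{-1}(d,0)=(d/m,0)$. ∎

Define the *weights* at $x$ by $w_i(x)=1/c_i(x)$, with $w_i(x)=0$ if $c_i(x)=0$. We call a perturbation $\psi$ *invisible at $x$* if

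$$\psi(x)=0,\qquad \nabla\psi_i(x)=0\ \text{ for all } i,\qquad \sum_iw_i(x)\nabla^2\psi_i(x)=0.$$

By (3), adding such a $\psi$ to $c$ does not change the evaluation at $x$.

The next lemma shows that a small change in the constraint values can push the weights away from a given subspace.

**Lemma 2.** *There is $\kappa_0>0$, depending only on $L$, with the following property. Let $S\subset\mathbb R^m$ be a subspace of dimension at most $L$, let $z\in\mathbb R^m$, and let $u>0$. Then there are $r\in S^\perp$ with $\|r\|_\infty\le m$, and a set $I$ of at most $L$ indices, such that $z'=z+ur$ satisfies:*

*(i) $|z_i'|\ge\kappa_0u$ for $i\notin I$.*

*(ii) For every set $J$ of $L+1$ indices disjoint from $I$, there is a unit vector $\gamma\in S^\perp$, supported on $J$, with*

$$\Big|\sum_{i\in J}\frac{\gamma_i}{z_i'}\Big|\ge\frac{\kappa_0u}{\max_{i\in J}|z_i'|^2}.$$

*Proof.* Take a matrix whose columns form a basis of $S$. Let $I$ index $\dim S$ rows whose determinant is largest in absolute value. By Cramer's rule, every other row is a combination of these rows with coefficients in $[-1,1]$. Hence any values $r_i\in[-1,1]$, $i\notin I$, extend to a vector $r\in S^\perp$ with $\|r\|_\infty\le m$. Choose these values independently and uniformly. For each $i$, condition (i) fails with probability at most $\kappa_0$.

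For each $J$, fix a unit vector $\gamma\in S^\perp$ supported on $J$, and an index $i\in J$ with $|\gamma_i|\ge(L+1)^{-1/2}$. Condition on the other random values. Then $t=z_i'$ is uniform on an interval of length $2u$. Failure of (ii) implies $|t|\,|\gamma_i+Bt|<\kappa_0u$, where $B$ does not depend on $t$.

If $|Bt|\le|\gamma_i|/2$, this forces $|t|<2\kappa_0u/|\gamma_i|$. Otherwise it forces $|t+\gamma_i/B|<2\kappa_0u/|\gamma_i|$. The probability of failure is therefore at most $4\kappa_0\sqrt{L+1}$. For small $\kappa_0$, the failure probabilities over all $i$ and $J$ sum to less than 1. ∎

We now fix $\eta$ as in Lemma 1, a primal method, and a point $x_0$ with $\bar c(x_0)>0$. The evaluation at $x_0$ is answered using $\bar c$. Before answering each later evaluation, we add perturbations that are invisible at all points already evaluated.

The later evaluations are grouped into *rounds* of length $L$. Within a round we call the points $v_1,\dots,v_L$, and $(\xi_0,\lambda_0)$ denotes the solution and multiplier at its start. The *radius* $R$ of the round is the smaller of two numbers:

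- the distance from $\xi_0$ to the points evaluated before the round;
- half the previous radius, or a constant $\bar R$ in the first round.

We take $\bar R$ sufficiently small, depending on $L$ and $\eta$. Put $\delta_0=y_0=R$ and $h_0=0$.

After $v_k$ has been answered, we have the following objects:

- the current solution and multiplier $(\xi_k,\lambda_k)$, and the weight vector $w^k=w(v_k)$;
- the number $\delta_k$, the smaller of $R$ and the distance from $\xi_k$ to all points evaluated so far;
- an affine function $\ell_k$ with unit gradient that vanishes at $v_1,\dots,v_k$, and the number $y_k=\ell_k(\xi_k)>0$.

Fix a $C^\infty$ function $\chi$ that equals 1 for $\|x\|\le1/2$ and 0 for $\|x\|\ge1$. Set $\chi_k(x)=\chi((x-\xi_k)/\delta_k)$ for $k\ge0$. A *mask* at time $k\ge1$ is a function

$$\Gamma=\sum_{j=0}^kb_j\chi_j,\qquad b_j\in\mathbb R^m,\quad\|b_j\|\le\delta_j,\qquad (w^l)^T\Gamma(v_l)=0\ \text{ for } 1\le l\le k. \tag{14}$$

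Let $h_k$ be the maximum of $\lambda_k^T\Gamma(\xi_k)$ over all masks. It measures how much Lagrangian curvature can still be concealed.

When the method announces $v_k$, we make the following two changes and then answer.

*Shift.* Choose a unit vector $d$ whose first $m$ components vanish and which is orthogonal to $v_j-\xi_{k-1}$ for all $j\le k$. This is possible because $n-m>L$. Define $\ell_k(x)=d^T(x-\xi_{k-1})$ and

$$\alpha_k=R^2\min\big\{y_{k-1},\ \max(\delta_{k-1}^2,\ y_{k-1}h_{k-1})\big\}. \tag{15}$$

If $\delta_{k-1}^2\ge y_{k-1}h_{k-1}$, let $\Phi=\delta_{k-1}^2\chi_{k-1}e$. Otherwise let $\Phi=\ell_{k-1}\Gamma$, where $\Gamma$ attains $h_{k-1}$. Add $\theta R^2\ell_k\Phi$ to $c$, with $\theta\in(0,1]$ chosen so that $\theta R^2\lambda_{k-1}^T\Phi(\xi_{k-1})=\alpha_k$. Let $\lambda_k'$ be the multiplier of the resulting problem.

*Disturbance.* Call $k$ *close* if $k\ge2$ and $\|v_k-\xi_{k-1}\|\le R^2y_{k-1}$. If $k$ is not close, we do nothing more. If it is, we apply Lemma 2 with

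$$S=\operatorname{span}\{w^1,\dots,w^{k-1},\lambda_k'\},\qquad z=c(v_k),\qquad u=R^3\ell_{k-1}(v_k)^2=\Theta(R^3y_{k-1}^2),$$

and add $R^3\ell_{k-1}^2\chi_0\,r$ to $c$.

**Lemma 3.** *The construction is well defined, and in every round*

$$y_k=\Theta(\alpha_k)=O(R^2y_{k-1}),\qquad R^3y_{k-1}^2\le y_k\le\delta_k,\qquad \|(\xi_k,\lambda_k)-(\xi_{k-1},\lambda_{k-1})\|=O(y_k). \tag{16}$$

*The constraint functions converge to a member of $\mathcal C_\eta$ that reproduces all the answers given. Its solution $x^*$ satisfies*

$$\|x^*-\xi_k\|=O(R^2\delta_k),\qquad k=0,\dots,L. \tag{17}$$

*Proof.* We argue by induction over the evaluations.

We first check invisibility. Each $\chi_j$ vanishes with all its derivatives at every point evaluated up to time $j$. This handles the first choice of $\Phi$, and all points that precede the round. At $v_l$ with $l<k$, both $\ell_k$ and $\ell_{k-1}$ vanish. So the other two perturbations vanish there to first order. Their weighted Hessians are multiples of $(w^l)^T\Gamma(v_l)$ and of $(w^l)^Tr$, both of which are zero.

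By (16) for earlier indices, $\ell_k$ and $\ell_{k-1}$ are $O(\delta_j)$ on the support of $\chi_j$, for $j<k$. The product rule then shows that each perturbation has $|\cdot|_3$ norm $O(R^2)$. The radii at least halve, so the sum over all rounds is $O(\bar R^2)$, which is at most $\eta$.

By Lemma 1, the shift moves the solution and multiplier by $O(\alpha_k)$, and it makes $\ell_k$ at least $\alpha_k/(2m)$ at the solution. Since $r\perp\lambda_k'$, the disturbance moves them by only $O(R^3y_{k-1}^2)$. This is $O(R\alpha_k)$, because $\alpha_k\ge R^2y_{k-1}^2$.

The points $v_1,\dots,v_k$ are at distance at least $\ell_k(\xi_k)=y_k$ from $\xi_k$, and older points are at distance at least $R/2$. Hence $y_k\le\delta_k$, and (16) is proved.

Invisibility is preserved in the limit. The total movement after time $k$ is $O(R^2y_k)$ within the round. It is $O(R_+^3)$ in later rounds, where $R_+\le\delta_L=O(\delta_k)$ is the next radius. This gives (17). ∎

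We record some consequences of (16). First,

$$\chi_j(v_l)=0\ \ (j\ge l),\qquad \chi_j(v_l)=1\ \ (j<l,\ l\text{ close}),\qquad \chi_j(\xi_k)=1\ \ (j\le k). \tag{18}$$

In particular, for close $k$ the final value of $c(v_k)$ is the vector $z'$ of Lemma 2.

Next, all points evaluated before $v_k$ are at distance at least $y_{k-1}/2$ from $\xi_k$. Moreover $\|v_k-\xi_{k-1}\|=O(\|v_k-\xi_k\|)$, because $y_k\le\|v_k-\xi_k\|$. Hence for $k\ge2$,

$$\delta_k=\|v_k-\xi_k\|=O(R^2y_{k-1})\ \text{ if $k$ is close},\qquad \delta_k\ge R^3y_{k-1}\ \text{ otherwise}. \tag{19}$$

It remains to bound $h_k$ from below. For this we consider a completed round and select constraints on which the weights have comparable sizes.

By (16), $y_k\ge R^{2^{k+2}-3}$. Discard the at most $L^2$ indices that belong to one of the sets $I$ used in the round. For each remaining $i$ and each close $k$, Lemma 2(i) and (19) give

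$$R^{2^{L+2}}\le|c_i(v_k)|=O(\delta_k)\le1.$$

Classify $c_i(v_k)$ by its sign and by an interval $[R^{j+1},R^j]$ containing its absolute value. There are at most $2^{L+3}$ classes for each $k$. By the choice of $m$, some set $J$ of $L+1$ remaining indices lies within a single class for every close $k$.

For close $k$, let $\omega_k$ be the restriction of $w^k$ to $J$, scaled so that its entries sum to 1. It is a nonnegative vector. Let $\gamma_k$ be the unit vector supplied by Lemma 2(ii) for this $J$, with sign chosen so that $\varepsilon_k=\gamma_k^T\omega_k$ is positive. The vector $\gamma_k$ is orthogonal to $w^1,\dots,w^{k-1}$. Since

$$\Big|\sum_{i\in J}w_i^k\Big|\le\frac{L+1}{R\max_{i\in J}|c_i(v_k)|},$$

we obtain

$$1\ge\varepsilon_k=\Omega(R^4y_{k-1}^2/\delta_k)=\Omega(R^2y_{k-1}). \tag{20}$$

Also $\gamma_k\perp\lambda_k'$. By the proof of Lemma 3, $\lambda_k-\lambda_k'=O(R^3y_{k-1}^2)$, and later changes of the multiplier are $O(R^4y_{k-1})$. Thus

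$$\gamma_k^T\lambda_k=O(\varepsilon_k\delta_k/R),\qquad \gamma_k^T\lambda_l=O(R^2\varepsilon_k)\quad(k\le l\le L). \tag{21}$$

**Lemma 4.** *(i) If $k$ is close, then $h_k=\Omega(\min\{R\varepsilon_k,\ \delta_{k-1}\})$.*

*(ii) If $i,i+1,\dots,L$ are all close, there are numbers $t_k\in[\varepsilon_k,1]$, $i\le k\le L$, such that*

$$h_k=\Omega\big(\min\{R\varepsilon_k,\ \delta_{k-2},\ R\varepsilon_kt_{k-1}/t_k\}\big),\qquad i<k\le L.$$

*Proof.* We begin with a general way to form masks. Suppose that $i\le j\le k$ and that $i,\dots,k$ are close. Let $\gamma$ be supported on $J$ and orthogonal to $w^1,\dots,w^{i-1}$. Put $s_{i-1}=0$ and $s_l=\gamma^T\omega_l$ for $i\le l\le k$. Assume that

$$|s_l|\le1\ \text{ for all } l,\qquad s_j=\dots=s_k=1,\qquad |\gamma^T\lambda_k|\le\tfrac12. \tag{22}$$

With $e_J$ the indicator vector of $J$, define

$$\Gamma=\sum_{l=i}^j(s_l-s_{l-1})\chi_{l-1}e_J-\chi_0\gamma.$$

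By (18), $\Gamma(v_l)$ is a multiple of $\gamma$ for $l<i$, and it equals $s_le_J-\gamma$ for $i\le l\le k$. In both cases it is orthogonal to $w^l$. Moreover $\lambda_k^T\Gamma(\xi_k)=\lambda_k^T(e_J-\gamma)\ge1/2$. By (19), $\delta_{l-1}\ge\delta_{j-1}$ for $i\le l\le j$. Scaling $\Gamma$ to meet the bounds in (14) therefore gives

$$h_k=\Omega\big(\min\{R/\|\gamma\|,\ \delta_{j-1}\}\big). \tag{23}$$

For part (i), take $i=j=k$ and $\gamma=\gamma_k/\varepsilon_k$. Then (22) follows from (21).

For part (ii), we define unit vectors $\tilde\gamma_k$ and numbers $t_k=\tilde\gamma_k^T\omega_k$ recursively. Start with $\tilde\gamma_i=\gamma_i$. For $k>i$, put $p_k=\tilde\gamma_{k-1}^T\omega_k$ and

$$\tilde\gamma_k=\begin{cases}\operatorname{sign}(p_k)\,\tilde\gamma_{k-1}&\text{if }|p_k|\ge\max(t_{k-1},\varepsilon_k),\\ \gamma_k&\text{otherwise.}\end{cases}$$

Induction gives the following properties:

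- $\varepsilon_k\le t_k\le1$ and $|p_k|\le\max(t_{k-1},t_k)$;
- $|\tilde\gamma_k^T\omega_l|\le t_k$ for $i\le l\le k$;
- $\tilde\gamma_k=\pm\gamma_l$ for some $l\in[i,k]$ with $\varepsilon_l\le t_k$.

Now take $j=k-1$ and

$$\gamma=\frac{\tilde\gamma_{k-1}}{t_{k-1}}+\Big(1-\frac{p_k}{t_{k-1}}\Big)\frac{\gamma_k}{\varepsilon_k}.$$

Then $s_{k-1}=s_k=1$, and $|s_l|\le1$ for all $l$. By (16), (19), and (20), we have $\delta_k=O(R^4y_{k-2})$ and $t_{k-1}=\Omega(R^2y_{k-2})$. So (21) yields

$$\gamma^T\lambda_k=O(R^2)+O\big(\delta_k/(Rt_{k-1})\big)=O(R),$$

and (22) holds. Finally, $\|\gamma\|\le3\max(1,t_k/t_{k-1})/\varepsilon_k$. The claim follows from (23). ∎

Part (ii) limits the benefit of leaving the central path. To gain from it, a method must make $t_k$ grow, and $t_k$ cannot exceed 1.

## 6. Limits on the order of convergence

We express the estimates for a round as exponents of its radius. Write

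$$y_k=R^{Y_k},\qquad \delta_k=R^{D_k},\qquad t_k=R^{T_k},\qquad E_k=2Y_{k-1}-D_k.$$

Since $R$ is small, each constant factor can be absorbed in one extra power of $R$. From (15) and (16),

$$1\le D_k\le Y_k\le2^{k+2}-3,\qquad Y_{k+1}\le\max(Y_k,2D_k)+3. \tag{24}$$

From (19), for $k\ge2$,

$$D_k\ge Y_{k-1}\ \text{ if $k$ is close},\qquad D_k\le Y_{k-1}+3\ \text{ otherwise}. \tag{25}$$

For close $k<L$, combining (15), (20), and Lemma 4(i) gives

$$Y_{k+1}\le Y_k+\max(E_k,D_{k-1})+9. \tag{26}$$

In the situation of Lemma 4(ii), we also have, for $i<k<L$,

$$Y_{k+1}\le Y_k+\max(E_k,\ D_{k-2},\ E_k+T_{k-1}-T_k)+9, \tag{27a}$$

and, for $i\le k\le L$,

$$0\le T_k\le E_k+5. \tag{27b}$$

The additive constants in these inequalities do not depend on $L$.

**Theorem 2.** *Let $\rho>\phi$. There are $n$ and $m$ such that the following holds for every sufficiently small $\eta>0$. For each primal method and each $x_0$ with $\bar c(x_0)>0$, there are a problem with objective (13) and $c\in\mathcal C_\eta$, and a constant $C$, for which*

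$$\|x_k-x^*\|\ge\exp(-C\rho^k)\qquad\text{for all }k.$$

*Proof.* We claim that

$$Y_{k+1}\le Y_k+Y_{k-1}+9,\qquad 2\le k<L.$$

If $k$ is close, then $E_k\le Y_{k-1}$ by (25), and the claim follows from (26). Otherwise $2D_k\le Y_k+Y_{k-1}+3$, and it follows from (24). Since $Y_1\le5$ and $Y_2\le13$, induction gives $Y_k+9\le9\phi^k$.

Choose $L$ with $9\phi^L\le\rho^L$. The next radius is at least $y_L$, so the radii $R_j$ of successive rounds satisfy

$$\log(1/R_{j+1})\le\rho^L\log(1/R_j).$$

By (17), every point evaluated up to the end of round $j$ is at distance at least $\delta_L/2\ge R_{j+1}/2$ from $x^*$. Each round contains $L$ evaluations, and the result follows. ∎

The sharp bound on the Q-order rests on the following fact about real sequences.

**Lemma 5.** *Let $\rho>\sigma$. No infinite sequences satisfy (24), (26), (27), and $D_{k+1}\ge\rho D_k$ for all large $k$.*

*Proof.* Suppose that such sequences exist. The notation introduced in this proof is local to it.

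Put $u_k=Y_k/D_k\ge1$ and $\tau_k=T_k/D_k$. Since $D_k\to\infty$, (24) gives $\rho u_{k+1}\le\max(u_k,2)+o(1)$. Hence $u_k$ is bounded, and

$$\bar u=\limsup u_k\le2/\rho<2/\sigma.$$

From now on we use only $D_{k+1}\ge\sigma D_k$, which implies

$$\sigma u_{k+1}-u_k\le\frac{Y_{k+1}-Y_k}{D_k},\qquad \frac{E_k}{D_k}\le\frac{2u_{k-1}}\sigma-1,\qquad \frac{T_{k-1}}{D_k}\le\frac{\tau_{k-1}}\sigma. \tag{28}$$

By (26), we have $(\sigma-1)\bar u\le\max(2\bar u/\sigma-1,\ 1/\sigma)$. The equation defining $\sigma$ says that $1+2/\sigma-\sigma=\sigma/2$. So the inequality $(\sigma-1)\bar u\le2\bar u/\sigma-1$ would force $\bar u\ge2/\sigma$, which is false. We conclude that $\bar u\le1/(\sigma(\sigma-1))$.

Define

$$z_k=\frac1{\sigma(\sigma-1)}-u_k,\qquad \Delta_k=\sigma z_{k+1}-z_k,\qquad g_k=1+\frac{1-2u_{k-1}}\sigma=g_*+\frac{2z_{k-1}}\sigma,$$

where

$$g_*=1+\frac1\sigma-\frac2{\sigma^2(\sigma-1)}=0.06574\ldots$$

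We have just shown that $\zeta=\liminf z_k\ge0$. Hence $g=\liminf g_k=g_*+2\zeta/\sigma\ge g_*$. Also $g_k\le1-1/\sigma<0.35$, because $u_{k-1}\ge1$.

Using (28) and $\sigma^{-1}-\sigma^{-2}>0.22$, we obtain from (26) and (27) that

$$\Delta_k\ge-o(1),\qquad 0\le\tau_k\le1/\sigma-g_k+o(1), \tag{29}$$

$$\Delta_k\ge\min\{g_k,\ 0.22,\ g_k+\tau_k-\tau_{k-1}/\sigma\}-o(1). \tag{30}$$

Let $\beta=\min(g,0.22)/0.61$, so that $0.1<\beta<1$. We claim that

$$\Delta_k-\tfrac67\beta\tau_k+\beta\tau_{k-1}/\sigma\ge\beta g_k-o(1). \tag{31}$$

If the minimum in (30) is the third term, this follows from $\Delta_k\ge\beta\Delta_k-o(1)$ and $\tau_k\ge0$. Otherwise $\Delta_k\ge0.61\beta-o(1)$. In that case (31) follows because, for large $k$,

$$g_k+\tfrac67\tau_k\le\frac6{7\sigma}+\frac{0.35}7+o(1)<0.61.$$

Now consider the bounded sequence

$$V_k=z_k+\frac{z_{k-1}}{6\sigma}-\frac{6\beta}{7\sigma}\tau_{k-1}.$$

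The quantity $\sigma V_{k+1}-\frac76V_k$ equals the left side of (31) minus $7z_{k-1}/(36\sigma)$. Therefore

$$\sigma V_{k+1}-\tfrac76V_k\ge\beta g_*+\big(2\beta-\tfrac7{36}\big)z_{k-1}/\sigma-o(1).$$

Since $2\beta>7/36$, taking lower limits gives

$$\big(\sigma-\tfrac76\big)\liminf V_k\ge\beta g-\frac{7\zeta}{36\sigma}.$$

On the other hand, (29) gives $z_{k-1}\le\sigma z_k+o(1)$, so $\liminf V_k\le\frac76\zeta$. Substituting $\zeta=\sigma(g-g_*)/2$, we find that

$$\beta g\le\tfrac7{12}(\sigma-1)\big(\sigma-\tfrac16\big)(g-g_*)\le0.428\,(g-g_*).$$

If $g\le0.22$, this implies $g^2-0.262\,g+0.262\,g_*\le0$. That is impossible, because $0.262<4g_*$ makes the discriminant negative. If $g>0.22$, then $\beta>0.36$, and the inequality forces $g>0.41$. This contradicts $g\le0.35$. ∎

**Theorem 3.** *Let $\rho>\sigma$. There are $n$ and $m$ such that the following holds for every sufficiently small $\eta>0$. For each primal method and each $x_0$ with $\bar c(x_0)>0$, there is a problem with objective (13) and $c\in\mathcal C_\eta$ on which the iterates either fail to converge to $x^*$ or converge with Q-order at most $\rho$.*

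*Proof.* Consider the system consisting of

- (24) and $D_{k+1}\ge\rho D_k$, for $k\ge1$;
- (27b), for $k\ge16$;
- (26) and (27a), for $k>16$.

Each unknown lies in a fixed compact interval, and each inequality is a closed condition on finitely many unknowns. By Lemma 5 and a diagonal argument, there is $L>17$ such that the inequalities involving only indices up to $L$ have no solution. We carry out the construction of Sect. 5 with this $L$.

By (17), no iterate equals $x^*$. Suppose that the iterates converge to $x^*$ with Q-order greater than $\rho$. Then each sufficiently late iterate is closer to $x^*$ than all earlier ones, and the errors decrease faster than any geometric sequence.

The radius therefore cannot be determined by halving in all late rounds. In infinitely many rounds it is the distance from $\xi_0$ to the earlier points. In such rounds (17) gives $\delta_k=\Theta(\|v_k-x^*\|)$ for $1\le k\le L$. In a sufficiently late one, it follows that $D_{k+1}\ge\rho D_k$ for $1\le k<L$.

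In this round, induction on (24) gives $Y_{k+1}\le2D_k+3k+3$. Since $2/\sigma^2<0.85$, we obtain

$$Y_{k-1}+3\le0.85D_k+3k,\qquad k\ge3.$$

If such a $k$ is not close, (25) then gives $D_k\le20k$. But $D_k\ge1.5^{k-1}>20k$ for $k\ge16$. Hence $16,\dots,L$ are all close, and (26) and (27) hold with $i=16$. The round thus solves a system that has no solution, a contradiction. ∎

The starting conditions of Theorems 1 and 3 are compatible. In Theorem 3 we may take $x_0$ on the central path of (13), with $\mu_0$ as small as we wish. All perturbations are invisible at $x_0$, so it also lies on the central path of the final problem. The constants $\kappa$ and $\bar\mu$ of Theorem 1 can be chosen uniformly over $\mathcal C_\eta$, because the local derivative bounds, the inverse of (5), and the lower bound on $\lambda^*$ are uniform there.

Consequently, $(1+\sqrt{13})/3$ is exactly the largest Q-order that a primal method can guarantee in all dimensions from such starting points.

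## 7. Discussion

The order of about $1.155$ per evaluation obtained in [16] can be raised to $1.535$ with the same information. No choice of search directions, step lengths, barrier parameters, extrapolations, or quasi-Newton updates gives a higher worst-case Q-order. Methods that progress unevenly cannot guarantee an R-order above $1.618$. These limits hold even for convex problems with a linear objective, so the reformulation used in [16] does not remove them.

We have not determined the best worst-case R-order. Theorems 1 and 2 place it in $[\sigma,\phi]$.

The lower bounds have the following restrictions.

- They concern deterministic methods.
- They count every point of evaluation. If gradients were free, finite differences would supply the individual constraint Hessians.
- The dimensions are large, and they grow as $\rho$ approaches the limiting order. Some dependence on the number of constraints is to be expected: with one constraint, (3) reveals its Hessian.
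- The examples are only shown to be $C^3$. We make no claim for analytic problems, or for methods that use higher derivatives.
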